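# A Short Convergence Proof for Decentralized Convex Finite-Sum Optimization with Global Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits CESAR, the method of Liu, Chen and Luo (2024) for minimizing a strongly convex average of smooth convex functions over a network. We give a short, self-contained proof of its convergence theorem and its three upper complexity bounds, for the same algorithm, assumptions and parameters. The proof rests on two Lipschitz properties. The square root of the Lyapunov function is Lipschitz, so acceleration only has to be analyzed on a single machine and without errors. The sampled gradient map is Lipschitz for every outcome of the sampling, so each consensus error is bounded in one line. The argument also gives an explicit rate and an explicit number of mixing rounds.

## 1. Introduction

Consider $m$ nodes of a connected network that jointly solve

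$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)\triangleq\frac1n\sum_{j=1}^n f_{i,j}(x). \tag{1}$$

The components $f_{i,j}$ are smooth and convex, and only $f$ has to be strongly convex. Node $i$ can exchange vectors with its neighbors and evaluate a gradient $\nabla f_{i,j}$, which counts as one call to its local incremental first-order oracle (LIFO).

Optimal rates in terms of local condition numbers were obtained by Scaman et al. (2017) for full-batch methods, and by Hendrikx et al. (2021) and Li et al. (2022) for stochastic methods. Ye et al. (2023) replaced the local condition number by the global one in the full-batch case. Liu et al. (2024) brought the global condition number to the finite-sum case with CESAR. Their main result (Theorem 3.7 and Corollary 3.8 there) is proved through fifteen appendix lemmas, a $4\times4$ recursion for the consensus errors, and an induction over the whole history of the iterates.

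In this paper, we derive that result from two lemmas and a one-step induction. We compare each iteration of CESAR with an exact single-machine step that starts from the current network means and uses the same random draws. On the scale of the square root of the Lyapunov function, this comparison is a triangle inequality. A crude Lipschitz bound on the inputs of the mixing steps then suffices, since polynomial losses enter the communication cost only through a logarithm.

## 2. Preliminaries and Related Work

We fix the setting and then describe the earlier arguments on which ours draws.

### 2.1. Preliminaries

Let $N=mn$, let $x^*$ be the minimizer of $f$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. A bold letter $\mathbf a\in\mathbb R^{m\times d}$ has rows $a_i$ with mean $\bar a$, and we identify row and column vectors. For random $\mathbf a$, define its size and its consensus error by

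$$|\mathbf a|\triangleq\Big(\tfrac1m\mathbb E\|\mathbf a\|^2\Big)^{1/2},\qquad \delta(\mathbf a)\triangleq|\mathbf a-\mathbf 1\bar a|.$$

Both are seminorms, and

$$|\mathbf a|^2=\mathbb E\|\bar a\|^2+\delta(\mathbf a)^2. \tag{2}$$

Write $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. The assumptions are those of Liu et al. (2024).

**Assumption 2.1.** There are $L_{i,j},L,\mu>0$ such that, for all $x,y,i,j$,

$$0\le D_{f_{i,j}}(y,x)\le\frac{L_{i,j}}2\|y-x\|^2,\qquad \frac\mu2\|y-x\|^2\le D_f(y,x)\le\frac L2\|y-x\|^2 .$$

As in their equation (21), we take $L_{i,j}\le NL$. This is always possible because $D_{f_{i,j}}\le ND_f$. We set

$$\bar L_{\max}\triangleq\max_i\frac1n\sum_{j}L_{i,j},\qquad \kappa\triangleq\frac L\mu,\qquad \bar\kappa_{\max}\triangleq\frac{\bar L_{\max}}\mu ,$$

so that $1\le\bar\kappa_{\max}\le N\kappa$.

**Assumption 2.2.** The mixing matrix $W$ is symmetric and supported on the network, with $0\preceq W\preceq I$ and $W\mathbf 1=\mathbf 1$. Its second largest eigenvalue satisfies $\lambda_2\le1-\gamma$ for some $\gamma\in(0,1]$. (For $m=1$, put $\lambda_2=0$.)

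The only result from optimization that we quote is a textbook inequality (Nesterov, 2018, Theorem 2.1.5). If $0\le D_h(y,x)\le\frac M2\|y-x\|^2$ for all $x,y$, then

$$\|\nabla h(y)-\nabla h(x)\|^2\le2M D_h(y,x)\le M^2\|y-x\|^2. \tag{3}$$

The nodes communicate by accelerated gossip (Liu & Morse, 2011).

**Algorithm 1: $\mathrm{FastMix}(\mathbf a,K)$.** Set $\mathbf a^{-1}=\mathbf a^0=\mathbf a$, iterate

$$\mathbf a^{k+1}=(1+\beta)W\mathbf a^k-\beta\mathbf a^{k-1},\qquad \beta=\frac{1-\sqrt{1-\lambda_2^2}}{1+\sqrt{1-\lambda_2^2}},$$

and return $\mathbf a^K$.

Its guarantee is known up to constants (see Ye et al., 2023). Appendix A contains a proof.

**Proposition 2.3.** *For $K\ge1$, the output $\mathbf a^K$ has mean $\bar a$, and $\|\mathbf a^K-\mathbf 1\bar a\|\le2e^{-K\sqrt\gamma/2}\|\mathbf a-\mathbf 1\bar a\|$.*

### 2.2. Related Work

The algorithm and the theorem studied here are due to Liu et al. (2024), and theirs is the only earlier proof that we know. The Lyapunov function and the single-machine estimate (Lemma 3.2) come from the analysis of Katyusha and its loopless form (Allen-Zhu, 2017; Kovalev et al., 2020; Qian et al., 2021). We prove that estimate in full but claim no novelty for it. Induction against a geometric envelope already appears in Ye et al. (2023) and Liu et al. (2024).

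Viewing the network means as an inexact centralized method is an established technique (Jakovetić et al., 2014; Rogozin et al., 2021; Kluger et al., 2026). Those works analyze an accelerated method with an inexact oracle, a step that we avoid. Luo & Ye (2022) combine optimization and consensus errors in one potential for a nonconvex problem. Error bounds on the square-root scale appear in Schmidt et al. (2011). The persistence of exponential stability under small vanishing perturbations, which is the principle behind our argument, is classical (Khalil, 2002, Chapter 9).

Our contribution is to show that two Lipschitz properties replace most of the analysis of CESAR, as Table 1 summarizes.

*Table 1. The ingredients of the two proofs.*

| Task | Liu et al. (2024) | This paper |
|---|---|---|
| Mean iterates | Katyusha analysis with consensus errors in the bias, variance and descent bounds (Lemmas C.1–C.8 and 3.4) | Error-free step and a triangle inequality |
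| Consensus errors | Second moments of the estimators and a $4\times4$ recursion (Lemmas C.9–C.15) | The Lipschitz bound (6), then one line per update |
| Combining the two | Snapshot error unrolled over the past and estimated twice | Induction from $t$ to $t+1$ |
| Slowest node | Chernoff bound in three cases and a union bound | One exponential moment |

## 3. The Algorithm and Main Results

This section recalls CESAR and states the results. All proofs are in the appendices.

### 3.1. The Algorithm

The parameters are those of Theorem 3.7 of Liu et al. (2024):

$$\begin{gathered}
b=\sqrt{\frac{N\bar\kappa_{\max}}\kappa},\qquad q_{i,j}=\min\Big\{1,\frac{bL_{i,j}}{N\bar L_{\max}}\Big\},\qquad \sigma=\frac1\kappa,\\
\theta_1=\frac1{2\sqrt\kappa},\qquad \theta_2=\frac{\bar\kappa_{\max}}{2\kappa b},\qquad p=\max\{\theta_1,\theta_2\},\qquad \eta=\frac1{13\theta_1}.
\end{gathered} \tag{4}$$

Since $N\bar L_{\max}=b^2L$ and $1\le\bar\kappa_{\max}\le N\kappa$, they satisfy

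$$q_{i,j}=\min\Big\{1,\frac{L_{i,j}}{bL}\Big\},\qquad \theta_2=\frac b{2N},\qquad \frac1{2\sqrt{N\kappa}}\le\theta_1,\theta_2\le\frac12. \tag{5}$$

In particular, $b\le N$ and $\theta_3\triangleq1-\theta_1-\theta_2\ge0$.

Iteration $t$ draws $\xi^{t+1}_{i,j}\sim\mathrm{Bernoulli}(q_{i,j})$ and one coin $\zeta^{t+1}\sim\mathrm{Bernoulli}(p)$ shared by all nodes. All draws are independent. Define the full and sampled gradient maps row by row:

$$G(\mathbf a)_i=\nabla f_i(a_i),\qquad G_t(\mathbf a)_i=\frac1n\sum_{j=1}^n\frac{\xi^{t+1}_{i,j}}{q_{i,j}}\nabla f_{i,j}(a_i).$$

**Algorithm 2: CESAR.** Start from $\mathbf y^0=\mathbf z^0=\mathbf w^0=\mathbf 1\bar w^0$, $\mathbf u^0=G(\mathbf w^0)$ and $\mathbf s^{-1}=\mathbf v^{-1}=\mathbf 0$. For $t=0,\dots,T$, compute

$$\begin{aligned}
\mathbf x^t&=\theta_1\mathbf z^t+\theta_2\mathbf w^t+\theta_3\mathbf y^t,\\
\mathbf v^t&=\mathbf u^t+G_t(\mathbf x^t)-G_t(\mathbf w^t),\\
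\mathbf s^t&=\mathrm{FastMix}(\mathbf s^{t-1}-\mathbf v^{t-1}+\mathbf v^t,\ K),\\
\mathbf z^{t+1}&=\mathrm{FastMix}\Big(\frac{\eta\sigma\mathbf x^t+\mathbf z^t-(\eta/L)\mathbf s^t}{1+\eta\sigma},\ K\Big),\\
\mathbf y^{t+1}&=\mathrm{FastMix}(\mathbf x^t+\theta_1(\mathbf z^{t+1}-\mathbf z^t),\ K),\\
\mathbf w^{t+1}&=\zeta^{t+1}\mathbf y^t+(1-\zeta^{t+1})\mathbf w^t,\\
\mathbf u^{t+1}&=\mathrm{FastMix}(\mathbf u^t+G(\mathbf w^{t+1})-G(\mathbf w^t),\ K).
\end{aligned}$$

Return $\mathbf y^{\rm out}=\mathrm{FastMix}(\mathbf y^T,K_{\rm out})$. The matrix $G(\mathbf w^t)$ is stored and is recomputed only when the coin equals $1$.

By (5), we have $L_{i,j}/q_{i,j}=\max\{L_{i,j},bL\}\le NL$. Together with (3), this shows that

$$G\text{ and }G_t\text{ are }NL\text{-Lipschitz for every outcome of the draws.} \tag{6}$$

The consensus analysis uses no other property of the sampled gradients.

### 3.2. The Complexity Analysis

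We first bound the cost of one iteration and then the number of iterations.

#### 3.2.1. Computation Time per Iteration

Node $i$ makes $Y_i^t=2\sum_j\xi_{i,j}^{t+1}$ LIFO calls to form $v_i^t$. The nodes work in parallel, so this takes time $\max_iY_i^t$.

**Theorem 3.1.** *With the parameters (4), we have $\mathbb E[\max_iY^t_i]\le3(b/m+\ln m)$.*

Theorem 3.3 of Liu et al. (2024) has $(\ln mn)^2$ in place of $\ln m$.

#### 3.2.2. Convergence Analysis

For $\lambda\in[2/3,1)$, the Lyapunov function is $V(z,y,w)=\mathcal Z(z)+\mathcal Y(y)+\mathcal W(w)$, where

$$\mathcal Z(z)=\frac{L(1+\eta\sigma)}{2\eta}\|z-x^*\|^2,\quad \mathcal Y(y)=\frac{f(y)-f(x^*)}{\theta_1},\quad \mathcal W(w)=\frac{\theta_2(f(w)-f(x^*))}{p\lambda\theta_1}.$$

The theorem controls $V^t=V(\bar z^t,\bar y^t,\bar w^t)$ together with

$$r^t=\frac Lm\Big[\frac{\|\mathbf u^t-\mathbf 1\bar u^t\|^2}{L^2},\ \frac{\|\mathbf s^t-\mathbf 1\bar s^t\|^2}{L^2},\ \|\mathbf z^t-\mathbf 1\bar z^t\|^2,\ \|\mathbf y^t-\mathbf 1\bar y^t\|^2\Big]^\top .$$

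The vector $r^0$ is deterministic because $\mathbf x^0=\mathbf w^0$.

The algorithm does not depend on $\lambda$, so we work with one value and recover the others at the end. Let $U$ and $U^t$ denote $V$ and $V^t$ at $\lambda_0=1-\theta_1/(3p)$. Since $\lambda_0\in[2/3,1)$ and $\theta_2\le p$,

$$p(1-\lambda_0)=\frac{\theta_1}3,\qquad \theta_1+\theta_2-\frac{\theta_2}{\lambda_0}\ge\frac{\theta_1}2. \tag{7}$$

Given $z,y,w\in\mathbb R^d$ and draws $\xi_{i,j},\zeta$ as above, the *single-machine step* is

$$\begin{gathered}
x=\theta_1z+\theta_2w+\theta_3y,\qquad \hat s=\nabla f(w)+\frac1N\sum_{i,j}\frac{\xi_{i,j}}{q_{i,j}}\big(\nabla f_{i,j}(x)-\nabla f_{i,j}(w)\big),\\
z^+=\frac{\eta\sigma x+z-(\eta/L)\hat s}{1+\eta\sigma},\qquad y^+=x+\theta_1(z^+-z),\qquad w^+=\zeta y+(1-\zeta)w .
\end{gathered} \tag{8}$$

The first lemma does not involve the network.

**Lemma 3.2.** *For all $z,y,w$, we have $\mathbb E\,U(z^+,y^+,w^+)\le(1-4\theta_1/15)\,U(z,y,w)$.*

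The second lemma transfers this contraction to CESAR, using only the statement of the first.

**Lemma 3.3.** *The iterates of Algorithm 2 satisfy*

$$\sqrt{\mathbb EU^{t+1}}\le\sqrt{(1-4\theta_1/15)\,\mathbb EU^t}+N\sqrt{\eta L}\,\big(\delta(\mathbf x^t)+2\delta(\mathbf w^t)\big).$$

An induction then gives the main theorem.

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold. Run Algorithm 2 with the parameters (4) and*

$$K\ge K_0\triangleq\Big\lceil\frac2{\sqrt\gamma}\ln(1200N^2\kappa)\Big\rceil .$$

*Then, for every $\lambda\in[2/3,1)$ and every $0\le t\le T$,*

$$\mathbb E\big[V^t+\|r^t\|\big]\le2\Big(1-\frac1{8\sqrt\kappa}\Big)^t\big(V^0+\|r^0\|\big)\le2\alpha^t\big(V^0+\|r^0\|\big), \tag{9}$$

*where*

$$\alpha=1-\min\Big\{\frac\eta\kappa,\ \frac{\theta_1+\theta_2-\theta_2/\lambda}2,\ \frac{p(1-\lambda)}2\Big\}.$$

*For $\lambda=\lambda_0$, we have $\alpha=1-1/(12\sqrt\kappa)$.*

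**Remark 3.5.** The outer inequality in (9) is Theorem 3.7 of Liu et al. (2024). They prescribe $K=\lceil\ln(P)/\sqrt\gamma\rceil$ with $P$ polynomially bounded in $m,n,\kappa$, and $K_0$ has this form. Their estimate $\alpha=1-\Theta(1/\sqrt\kappa)$ requires a suitable $\lambda$, whereas the first inequality in (9) holds uniformly in $\lambda$.

#### 3.2.3. Upper Complexity Bounds

Theorems 3.1 and 3.4 yield Corollary 3.8 of Liu et al. (2024). As in that paper, the initial error is suppressed inside $\log(1/\epsilon)$.

**Corollary 3.6.** *In the setting of Theorem 3.4, take $K=K_{\rm out}=K_0$. Then*

$$\frac{\mu}{2m}\mathbb E\|\mathbf y^{\rm out}-\mathbf 1x^*\|^2\le\mathbb E\max_i\big(f(y_i^{\rm out})-f(x^*)\big)\le2e^{-T/(8\sqrt\kappa)}\big(V^0+\|r^0\|\big). \tag{10}$$

*Hence $T=\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations give expected accuracy $\epsilon$, both in distance and in function value. The expected costs are:*

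- *computation time $\mathcal O\big((\sqrt{n\bar\kappa_{\max}/m}+\sqrt\kappa\ln(2m)+n)\log(1/\epsilon)\big)$;*
- *$\mathcal O\big(\sqrt{\kappa/\gamma}\,\ln(2mn\kappa)\log(1/\epsilon)\big)$ communication rounds;*
- *$\mathcal O\big((\sqrt{mn\bar\kappa_{\max}}+mn)\log(1/\epsilon)\big)$ LIFO calls.*

## 4. Discussion

The lower bounds of Liu et al. (2024) are separate results, and we do not reprove them. Their LIFO lower bound involves $\bar\kappa=\sum_{i,j}L_{i,j}/(N\mu)$ rather than $\bar\kappa_{\max}$, and they ask how to close this gap.

Our convergence proof uses $b$, $q_{i,j}$ and $\theta_2$ only through (5). It therefore also applies to $b=\sqrt{N\bar\kappa/\kappa}$, with $q_{i,j}$ and $\theta_2$ defined by (5). This choice still has $\sum_{i,j}q_{i,j}\le b$. The count in Appendix C.4 then gives $\mathcal O((\sqrt{mn\bar\kappa}+mn)\log(1/\epsilon))$ LIFO calls, which is the order of their stated lower bound, with unchanged communication.

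However, the first term of our bound on the computation time grows by the factor $\sqrt{\bar\kappa_{\max}/\bar\kappa}$. We do not claim that one choice of $b$ is optimal for both measures.

## 5. Conclusion

We have reproved the convergence theorem and the upper complexity bounds of CESAR without changing the method or its hypotheses. The analysis of acceleration is confined to an exact single-machine step, and the network is handled by Lipschitz bounds and triangle inequalities. The same separation may shorten the analysis of other multi-consensus methods.

## Appendix Outlines

Appendix A proves the standard bound for FastMix, and Appendix B treats the cost of one iteration. Appendix C proves the two lemmas, the main theorem and its corollary.

## A. Proof of Proposition 2.3

If $\lambda_2=0$, one step averages exactly, so assume $\lambda_2>0$. We have $\mathbf a^k=P_k(W)\mathbf a$, where $P_{-1}=P_0=1$ and $P_{k+1}(\nu)=(1+\beta)\nu P_k(\nu)-\beta P_{k-1}(\nu)$. Since $P_k(1)=1$, the mean is preserved. It remains to bound $|P_K|$ on $[0,\lambda_2]$.

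Put $\omega=\lambda_2/(1+\sqrt{1-\lambda_2^2})$. Then $\omega^2=\beta$, $(1+\beta)\lambda_2=2\omega$, and $\omega\le(1-\gamma)/(1+\sqrt\gamma)=1-\sqrt\gamma$. For $\phi\in[0,\pi/2]$, the recurrence has the solution

$$P_k(\lambda_2\cos\phi)=\omega^k\Big(\cos k\phi+(\cos\phi-\omega)\frac{\sin k\phi}{\sin\phi}\Big),$$

read by continuity at $\phi=0$. Now $|\cos\phi-\omega|\le\sin\phi+1-\omega$ and $|\sin K\phi|\le\min\{1,K\sin\phi\}$. With $c=K(1-\omega)\ge K\sqrt\gamma$, we obtain $|P_K|\le e^{-c}(2+c)\le2e^{-c/2}$. ∎

## B. Proof of Theorem 3.1

We use the usual exponential-moment bound for a maximum (Boucheron et al., 2013, Section 2.5). Let $S_i=Y_i^t/2$. By (4), $\sum_jq_{i,j}\le b/m$. Jensen's inequality and independence give

$$2^{\mathbb E\max_iS_i}\le\sum_i\mathbb E\,2^{S_i}=\sum_i\prod_j(1+q_{i,j})\le me^{b/m}.$$

Take logarithms and use $2/\ln2<3$. ∎

## C. Proofs for Sections 3.2.2 and 3.2.3

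Replace each $f_{i,j}(x)$ by $(f_{i,j}(x+x^*)-f(x^*))/L$ and translate the initial point accordingly. This translates $\mathbf x,\mathbf y,\mathbf z,\mathbf w$, divides $\mathbf u,\mathbf v,\mathbf s,V,r$ by $L$, and preserves (4). We may therefore assume

$$L=1,\qquad x^*=0,\qquad f(0)=0,\qquad \mu=\sigma=4\theta_1^2.$$

In this appendix, $\mathcal W$ is taken at $\lambda=\lambda_0$.

### C.1. Proof of Lemma 3.2

We have $\mathbb E\hat s=\nabla f(x)$, and (5) gives $(1/q_{i,j}-1)L_{i,j}\le b$. By independence and (3),

$$\mathbb E\|\hat s-\nabla f(x)\|^2=\frac1{N^2}\sum_{i,j}\Big(\frac1{q_{i,j}}-1\Big)\|\nabla f_{i,j}(x)-\nabla f_{i,j}(w)\|^2\le\frac{2b}ND_f(w,x)=4\theta_2D_f(w,x).$$

The point $z^+$ minimizes the quadratic $Q(a)=\langle\hat s,a\rangle+\frac\sigma2\|a-x\|^2+\frac1{2\eta}\|a-z\|^2$, so $\mathcal Z(z^+)=Q(0)-Q(z^+)$. Put $\Delta=z^+-z$. This identity and the smoothness of $f$ give, respectively,

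$$\begin{aligned}
\mathcal Z(z^+)&\le\frac{\mathcal Z(z)}{1+\eta\sigma}+\frac\sigma2\|x\|^2-\langle\hat s,z+\Delta\rangle-\frac{13\theta_1}2\|\Delta\|^2,\\
\mathcal Y(y^+)&\le\frac{f(x)}{\theta_1}+\langle\nabla f(x),\Delta\rangle+\frac{\theta_1}2\|\Delta\|^2 .
\end{aligned}$$

In the sum, the terms containing $\Delta$ are

$$\langle\nabla f(x)-\hat s,\Delta\rangle-6\theta_1\|\Delta\|^2\le\frac{\|\hat s-\nabla f(x)\|^2}{24\theta_1},$$

and their expectation is at most $(\theta_2/\theta_1)D_f(w,x)$.

Let $\ell(a)=f(x)+\langle\nabla f(x),a-x\rangle$. Since $\ell$ is affine, $f(x)=\theta_1\ell(z)+\theta_2\ell(w)+\theta_3\ell(y)$. Therefore

$$\begin{aligned}
\mathbb E[\mathcal Z(z^+)+\mathcal Y(y^+)]-\frac{\mathcal Z(z)}{1+\eta\sigma}
&\le\frac\sigma2\|x\|^2-\langle\nabla f(x),z\rangle+\frac{f(x)+\theta_2D_f(w,x)}{\theta_1}\\
&=\Big(\ell(0)+\frac\sigma2\|x\|^2\Big)+\frac{\theta_2f(w)+\theta_3\ell(y)}{\theta_1}\\
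&\le p\lambda_0\mathcal W(w)+\theta_3\mathcal Y(y).
\end{aligned}$$

The last step uses $\ell(0)+\frac\sigma2\|x\|^2\le f(0)=0$ and $\ell(y)\le f(y)$.

Now add $\mathbb E\mathcal W(w^+)=(1-p)\mathcal W(w)+(\theta_2/\lambda_0)\mathcal Y(y)$ and apply (7):

$$\mathbb E\,U(z^+,y^+,w^+)\le\frac{\mathcal Z(z)}{1+4\theta_1/13}+\Big(1-\frac{\theta_1}2\Big)\mathcal Y(y)+\Big(1-\frac{\theta_1}3\Big)\mathcal W(w).$$

Since $\theta_1\le1/2$, each coefficient is at most $1-4\theta_1/15$. ∎

### C.2. Proof of Lemma 3.3

Apply the step (8) to $(\bar z^t,\bar y^t,\bar w^t)$ with the draws of iteration $t$, and put $e=\bar s^t-\hat s$.

FastMix preserves means. By the initialization, $\bar s^t=\bar v^t$ and $\bar u^t$ is the mean of $G(\mathbf w^t)$ for all $t$. Thus $\bar s^t$ is the mean of $G(\mathbf w^t)+G_t(\mathbf x^t)-G_t(\mathbf w^t)$, while $\hat s$ is the mean of the same expression at $\mathbf 1\bar x^t$ and $\mathbf 1\bar w^t$. By (2) and (6),

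$$\sqrt{\mathbb E\|e\|^2}\le N\big(\delta(\mathbf x^t)+2\delta(\mathbf w^t)\big). \tag{11}$$

Taking means in the other updates gives

$$(\bar z^{t+1},\bar y^{t+1},\bar w^{t+1})=(z^++h,\ y^++\theta_1h,\ w^+),\qquad h=-\frac{\eta e}{1+\eta\sigma}.$$

The function $\sqrt f$ is $(1/\sqrt2)$-Lipschitz. Indeed, (3) gives $\|\nabla f(y)\|^2\le2f(y)$, so for all $y,a$,

$$f(y+a)\le f(y)+\sqrt{2f(y)}\,\|a\|+\tfrac12\|a\|^2=\big(\sqrt{f(y)}+\|a\|/\sqrt2\big)^2. \tag{12}$$

Now $\sqrt U$ is the Euclidean norm of $(\sqrt{\mathcal Z},\sqrt{\mathcal Y},\sqrt{\mathcal W})$. The shift by $(h,\theta_1h,0)$ changes the first two coordinates by at most $\sqrt{(1+\eta\sigma)/(2\eta)}\,\|h\|$ and $\sqrt{\theta_1/2}\,\|h\|$. Since $\eta\theta_1\le1$, both amounts are at most $\sqrt{\eta/2}\,\|e\|$. Hence, for every outcome,

$$\sqrt{U^{t+1}}\le\sqrt{U(z^+,y^+,w^+)}+\sqrt\eta\,\|e\|.$$

Take $L^2$ norms and use Minkowski's inequality. Lemma 3.2, applied conditionally on the earlier draws, bounds the first term, and (11) bounds the second. ∎

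### C.3. Proof of Theorem 3.4

**Constants.** Set

$$C=(N\kappa)^{1/4},\qquad B=5NC,\qquad \rho=\frac1{600N^2\kappa},\qquad \tau=\sqrt{1-\frac{\theta_1}4},\qquad R_t=\tau^t\sqrt{U^0+\|r^0\|}.$$

By Proposition 2.3, each call to FastMix multiplies $\delta$ by at most $\rho$. We have $\tau\ge0.9$, $\rho B=(N\kappa)^{-3/4}/120$ and $\sqrt\eta\le0.4\kappa^{1/4}$. It follows that

$$\rho B\le\frac1{120},\qquad \eta\rho B\le\frac1{120},\qquad 6N\sqrt\eta\,\rho\le\frac{\theta_1}{120}\le\tau-\sqrt{1-\frac{4\theta_1}{15}} . \tag{13}$$

For the last inequality, the two numbers on the right lie in $[0,1]$ and their squares differ by $\theta_1/60$.

Strong convexity gives $f(a)\ge2\theta_1^2\|a\|^2$. So each of $\mathcal Z(a),\mathcal Y(a),\mathcal W(a)$ is at least $2\min\{\theta_1,\theta_2\}\|a\|^2$, which is at least $\|a\|^2/C^2$ by (5). Since $\bar x^t$ is a convex combination of the other three means,

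$$\|\bar x^t\|,\ \|\bar y^t\|,\ \|\bar z^t\|,\ \|\bar w^t\|\le C\sqrt{U^t}. \tag{14}$$

**Induction.** We claim that, for every $t$:

- (a) $\sqrt{\mathbb EU^t}\le R_t$;
- (b) $\delta(\mathbf z^t),\delta(\mathbf y^t)\le\rho R_t$ and $\delta(\mathbf w^t)\le2\rho R_t$;
- (c) $\delta(\mathbf u^t)\le R_t$ and $\delta(\mathbf s^{t-1}-\mathbf v^{t-1})\le2BR_t$.

At $t=0$, claim (a) is immediate, $\delta(\mathbf u^0)^2\le\|r^0\|$, and the other errors in (b) and (c) vanish.

Suppose the claims hold at time $t$. Then $\delta(\mathbf x^t)\le2\rho R_t$, so Lemma 3.3 and (13) give

$$\sqrt{\mathbb EU^{t+1}}\le\Big(\sqrt{1-4\theta_1/15}+6N\sqrt\eta\,\rho\Big)R_t\le R_{t+1}.$$

By (2) and (14), each of $|\mathbf x^t|,|\mathbf y^t|,|\mathbf w^t|$ is at most $(C+2\rho)R_t\le2CR_t$. We now read through Algorithm 2, using (6), (13) and the fact that $\mathbf w^{t+1}-\mathbf w^t$ is either $\mathbf 0$ or $\mathbf y^t-\mathbf w^t$:

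$$\begin{aligned}
\delta(\mathbf v^t)&\le\delta(\mathbf u^t)+N|\mathbf x^t-\mathbf w^t|&&\le BR_t,\\
\delta(\mathbf s^t)&\le\rho\big(\delta(\mathbf s^{t-1}-\mathbf v^{t-1})+\delta(\mathbf v^t)\big)&&\le3\rho BR_t,\\
\delta(\mathbf s^t-\mathbf v^t)&\le(1+3\rho)BR_t&&\le2BR_{t+1},\\
\delta(\mathbf z^{t+1})&\le\rho\big(\delta(\mathbf x^t)+\delta(\mathbf z^t)+\eta\,\delta(\mathbf s^t)\big)\le\rho(3\rho+3\eta\rho B)R_t&&\le\rho R_{t+1},\\
\delta(\mathbf y^{t+1})&\le\rho\big(\delta(\mathbf x^t)+\delta(\mathbf z^{t+1})+\delta(\mathbf z^t)\big)\le4\rho^2R_t&&\le\rho R_{t+1},\\
\delta(\mathbf u^{t+1})&\le\rho\big(\delta(\mathbf u^t)+N|\mathbf y^t-\mathbf w^t|\big)\le\rho BR_t&&\le R_{t+1}/40.
\end{aligned}$$

Finally, the shared coin is independent of the past and $p\ge\theta_1$, so

$$\delta(\mathbf w^{t+1})^2=(1-p)\,\delta(\mathbf w^t)^2+p\,\delta(\mathbf y^t)^2\le(4-3p)\rho^2R_t^2\le(2\rho R_{t+1})^2 .$$

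This proves (a)–(c) at time $t+1$.

**The stated form.** For $t\ge1$, the estimates above bound each of $\delta(\mathbf u^t),\delta(\mathbf s^t),\delta(\mathbf z^t),\delta(\mathbf y^t)$ by $R_t/40$. The sum of their squares bounds $\mathbb E\|r^t\|$. Therefore

$$\mathbb E\big[U^t+\|r^t\|\big]\le\tfrac43\,\tau^{2t}\big(U^0+\|r^0\|\big),$$

and this is trivially true at $t=0$. Because $\lambda,\lambda_0\in[2/3,1)$, either $U\le V\le\frac32U$ holds identically or $V\le U\le\frac32V$ does. Passing from $U$ to $V$ thus costs one factor $3/2$. Since $\tau^2=1-1/(8\sqrt\kappa)$, the first inequality in (9) follows.

For the second inequality, we check that the minimum defining $\alpha$ is at most $\theta_1/4$. If $p=\theta_1$, its third term is at most $\theta_1/6$. If $p=\theta_2$, its last two terms sum to $\frac12\big(\theta_1-\theta_2(1-\lambda)^2/\lambda\big)\le\theta_1/2$.

At $\lambda=\lambda_0$, relation (7) shows that the three terms are $4\theta_1/13$, at least $\theta_1/4$, and $\theta_1/6$. Hence $\alpha=1-\theta_1/6=1-1/(12\sqrt\kappa)$. ∎

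### C.4. Proof of Corollary 3.6

Proposition 2.3 gives $\|y_i^{\rm out}-\bar y^T\|^2\le\rho^2m\|r^T\|\le\|r^T\|$ for every $i$. By (12),

$$f(y_i^{\rm out})\le2f(\bar y^T)+\|y_i^{\rm out}-\bar y^T\|^2\le V^T+\|r^T\|.$$

Theorem 3.4 now gives the second inequality in (10), and strong convexity gives the first.

One iteration uses $4K_0$ communication rounds. We have $\sum_{i,j}q_{i,j}\le b$ and $p\le\theta_1+b/(2N)$. So the expected number of LIFO calls in one iteration is at most

$$2b+Np\le\frac52b+\frac N{2\sqrt\kappa}.$$

By Theorem 3.1, the expected computation time of one iteration is at most

$$3\Big(\frac bm+\ln m\Big)+np\le\frac{7b}{2m}+3\ln m+\frac n{2\sqrt\kappa}.$$

The initialization adds $N$ calls and time $n$, and the output step adds $K_0$ rounds. Multiplying the costs per iteration by $T+1=\mathcal O(\sqrt\kappa\log(1/\epsilon))$ and using $b\sqrt\kappa=\sqrt{mn\bar\kappa_{\max}}$ gives the three bounds. ∎
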